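# Manifold Hypothesis: Exact Minimax Radii for Support Certificates at Every Replication Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a valid Hausdorff certificate for a latent support can be. Each of $N$ latent points is measured $k\ge2$ times in isotropic Gaussian noise of unknown variance. The support is an arbitrary compact set, and its law satisfies a lower mass condition with exponent $s$. Choi (2026) gave a confidence radius in this model that diverges when $k$ and the noise level are fixed. We construct a certificate with the same inputs and the same finite-sample validity, whose radius tends to zero for every bounded noise level. For $s\ge1$, under a nondegeneracy condition on the mass constants, this radius is asymptotically minimax, including its leading constant, at every replication level. For fixed $k$, fixed positive noise and supports contained in a ball of radius $R$, the optimal radius is
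$$
(1+o(1))\,\frac{sR}{2}\,\frac{(\log\log N)^2}{\log N}.
$$
Four further regimes occur as replication grows. The result is information-theoretic, and no efficient implementation is claimed.

## 1. Introduction

A certificate for the manifold hypothesis can be built in two steps:
$$
\text{Repeated observations}\ \longrightarrow\ \text{support confidence radius}\ \longrightarrow\ \text{certified smooth witness}.
$$
The second step is deterministic, so the first carries the whole statistical cost. Theorem 1 of Choi (2026) places a Hausdorff ball around the cloud of replicate means. Its radius is asymptotic to
$$
2\Big(\frac{\log N}{c_0N}\Big)^{1/s}+\sigma\sqrt{\frac{2\log N}{k}},\tag{1}
$$
where $c_0,s$ are lower mass constants and $\sigma^2$ is the noise variance. At fixed $k$, collecting more points eventually prevents certification at any tolerance. We replace (1) by the asymptotically smallest possible radius.

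**What limits a certificate.** The mass condition allows an isolated piece of support, at distance $r$ from the rest, to have mass of order only $r^s$. Heavier neighbors can conceal such a piece. We compute the largest distance $r_N$ at which this can happen. We also show that every plausible support point lies within about $r_N$ of a location that *all* plausible supports nearly touch. Thickening these locations by $r_N/2$ gives an optimal center, and the minimax radius is asymptotic to $r_N/2$.

## 2. Related work

**Support estimation under a mass condition.** The noiseless rate $(\log N/N)^{1/s}$ is classical (Cuevas and Rodríguez-Casal, 2004; Chazal et al., 2015). The closest noisy result is due to Capitao-Miniconi, Gassiat and Lehéricy (2023). For compact supports they obtain the upper rate $(\log\log N)^{2+\epsilon}/\log N$, with a lower bound that matches up to an arbitrarily small power of $\log N$. Their noise law is fixed and almost entirely unknown. In the narrower Gaussian model we determine the power of $\log\log N$, the constant, and the dependence on the noise level.

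**Smooth and convex supports.** Genovese et al. (2012), Fefferman et al. (2023) and Qiao and Yao (2026) estimate a smooth manifold in Gaussian noise. Brunel, Klusowski and Yang (2021) treat convex bodies. These works assume geometric structure that a witness certificate is designed to do without.

**Credited ingredients.** Retaining every mixing law compatible with the data is the localization principle of Ignatiadis and Wager (2022). Lower bounds by duality go back to Donoho and Liu (1991), and Polyanskiy and Wu (2019) combine duality with complex analysis. Polynomial methods for compactly supported Gaussian mixtures appear in Wu and Yang (2020). One step of Appendix C is the sparse-mixture calculation of Ingster (1997) and Donoho and Jin (2004). Subharmonic envelopes (Saff and Totik, 1997), the inverse Weierstrass transform (Hirschman and Widder, 1955) and Kaiser–Bessel-type windows are classical.

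## 3. Contributions and logical scope

1. **A valid certificate.** Theorem 2(i) holds at every sample size under the assumptions of Choi's theorem. Neither $\sigma$ nor $R$ is an input.
2. **Its radius.** Theorem 2(ii) bounds the radius in five regimes, for every $s>0$ and every fixed ambient dimension.
3. **Exact optimality.** Under condition (4), Theorem 3 matches each leading constant, even against procedures that know $\sigma$ and $R$.

The proofs are in the appendices.

## 4. Setting and certificate targets

We observe
$$
X_{ij}=Z_i+\varepsilon_{ij},\qquad Z_i\sim\mu,\qquad \varepsilon_{ij}\sim N(0,\sigma^2I_q),\qquad i\le N,\ j\le k,
$$
where all $Z_i$ and $\varepsilon_{ij}$ are independent, $N\ge3$, $k\ge2$, and $\sigma\ge0$ is unknown. Put $Y_i=k^{-1}\sum_jX_{ij}$ and $S=\sum_{i,j}|X_{ij}-Y_i|^2$.

Balls are closed. Write $E_\nu=\operatorname{supp}\nu$ and $E=E_\mu$. Given $c_0,s,t_0>0$, let $\mathcal P$ be the class of compactly supported laws on $\mathbb R^q$ with
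$$
\nu(B(x,t))\ge c_0t^s\qquad(x\in E_\nu,\ 0<t\le t_0).\tag{2}
$$
Let $\mathcal P_R$ consist of those whose support lies in some ball of radius $R$.

A *certificate* is a data-dependent nonempty compact set $\widetilde E$ with a radius $\widetilde\eta\in[0,\infty]$. The value $\infty$ means abstention. It is *valid* on a class if $\mathbb P_\mu\{d_H(E,\widetilde E)>\widetilde\eta\}\le\delta$ for every $\mu$ in the class. The *minimax radius* $\eta_N^*$ is the infimum of the deterministic radii of certificates valid on $\mathcal P_R$, with $\sigma$ and $R$ known.

In asymptotic statements, $q,c_0,s,t_0,R,\delta$ are fixed, while $k$ and $\sigma$ may depend on $N$. Set
$$
L=\log N,\qquad \tau=\frac{\sigma}{\sqrt k},\qquad \ell_N=\tau\sqrt L,\qquad \beta_N=\frac{s\log(1/\tau)}{L},
$$
$$
a_N=\tau\sqrt{2L},\qquad h_N=\Big(\frac{L}{c_0N}\Big)^{1/s},\qquad \bar\theta=\min\{1,q/s\}.
$$
We assume that $\tau$ stays bounded, and put $\beta_N=\infty$ when $\tau=0$.

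## 5. Theory and certificate guarantees

### 5.1 The critical distance

For a nonempty closed $K\subset\mathbb R$ and $w\in\mathbb C$, let
$$
\Phi_K(w)=\tfrac12\big(1+\operatorname{dist}(w,K)^2\big).
$$
Call a subharmonic function $u$ on $\mathbb C$ *admissible for $K$* if $u\le0$ on $K$ and $u\le\Phi_K$ everywhere. Let $U_K$ be the supremum of these functions. With $K_\rho=\mathbb R\setminus(-\rho,\rho)$, define
$$
V(\rho)=U_{K_\rho}(0),\qquad b(\lambda)=\min_{|x|<\lambda}\ \lim_{v\downarrow0}\frac{U_{[-\lambda,\lambda]}(x+iv)}{v}.
$$

**Proposition 1 (Extremal constants).** For $\lambda>0$, the number $b(\lambda)$ is well defined and lies in $[1,\infty)$. The function $V$ is a continuous increasing bijection from $(0,\sqrt2]$ to $(0,1]$. It satisfies
$$
\frac{\rho^2}2\le V(\rho)\le\frac12+\frac{\rho^2}4\quad(\rho\le\sqrt2),\qquad \rho\sqrt{1-\rho^2}\le V(\rho)\le\rho\quad(\rho<1).
$$

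*Detailed proof.* Appendix A.

Define $r_N$ as follows.

| Regime | Condition | Bandwidth $T$ | Critical distance $r_N$ |
|---|---|---|---|
| I | $\ell_N\to\infty$ | $\dfrac{L}{2R\log(\ell_N/R)}$ | $s\log T/T$ |
| II | $R/\ell_N\to\lambda\in(0,\infty)$ | $b(\lambda)L/\ell_N$ | $s\log T/T$ |
| III | $\ell_N\to0$, $\beta_N\to0$ | $L/\ell_N$ | $s\log T/T$ |
| IV | $\beta_N\to\beta\in(0,1)$ | | $V^{-1}(\beta)\,\ell_N$ |
| V | $\liminf\beta_N\ge1$ | | $\max_{0\le\theta\le\bar\theta}\big(\theta^{1/s}h_N+\sqrt{1-\theta}\,a_N\big)$ |

Every bounded sequence $\tau$ has a subsequence in one of these regimes. For fixed $\sigma>0$ they correspond, in order, to $k\ll\log N$, $k\asymp\log N$, $\log N\ll k=N^{o(1)}$, $k=N^{2\beta/s+o(1)}$ and $k\ge N^{2/s-o(1)}$.

### 5.2 The certificate

Write $P_{\nu,\tau'}=\nu*N(0,\tau'^2I_q)$ and $n(A)=\#\{i:Y_i\in A\}$. A *box* is a product of intervals. Put $\delta_0=\delta/4$ and $n_0=Nq(k-1)$.

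**Algorithm 1 (Retained laws).** Retain a pair $(\nu,\tau')\in\mathcal P\times[0,\infty)$ if it passes four checks.

- **(C1)** $|S-n_0k\tau'^2|\le k\tau'^2\sqrt{2n_0/\delta_0}$.
- **(C2)** For every box $A$,
$$
\Big|\sqrt{n(A)}-\sqrt{NP_{\nu,\tau'}(A)}\Big|\le2\sqrt{2q\log(2N+1)+\log(8/\delta_0)}.
$$
- **(C3)** For every box with $n(A)>2q$, $\ (NP_{\nu,\tau'}(A))^{n(A)-2q}\ge\delta_0N^{-2q-1}$.
- **(C4)** Let $W'=h_N+\tau'\sqrt{2L}$, and let $\mathcal G$ be the set of points of $(W'/L)\mathbb Z^q$ within $W'$ of $E_\nu$. Put $\pi_x=\max\{\nu(B(x,5W')),N^{-\bar\theta}\}$ and $\Pi=\sum_{x\in\mathcal G}\pi_x$. Require $n(B)\ge\sqrt L$ for every ball $B$ centered at some $x\in\mathcal G$ such that
$$
\mathbb P\{\operatorname{Bin}(N,P_{\nu,\tau'}(B))<\sqrt L\}\le\delta_0\pi_x/\Pi .
$$

For nonempty compact $M$, let $\widehat\epsilon(M)$ be the supremum of $d_H(M,E_\nu)$ over retained pairs, or $\infty$ if none is retained. In a fixed enumeration of the nonempty finite subsets of $\mathbb Q^q$, let $\widehat E$ be the first with $\widehat\epsilon(\widehat E)\le\inf_M\widehat\epsilon(M)+e^{-N}$. Report $\widehat E$ and $\widehat\eta=\widehat\epsilon(\widehat E)$.

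These outputs are universally measurable, since each $\widehat\epsilon(M)$ is a supremum of a Borel function over a Borel set.

**Theorem 2 (Sharp support confidence and verified witnesses).** Let $\mathcal E$ be the event that $(\mu,\tau)$ is retained.

(i) For all $N,k,\sigma$ and $\mu\in\mathcal P$, we have $\mathbb P(\mathcal E)\ge1-\delta$, and $d_H(E,\widehat E)\le\widehat\eta$ on $\mathcal E$. Hence, if a sound verifier emits a data-dependent witness $M$ with $d_H(\widehat E,M)\le e$, then
$$
\mathbb P\{\mathsf{EMIT},\ d_H(E,M)>\widehat\eta+e\}\le\delta .
$$

(ii) In each regime, uniformly over $\mu\in\mathcal P_R$ and over outcomes in $\mathcal E$,
$$
\widehat\eta\le\big(\tfrac12+o(1)\big)r_N .
$$
Consequently, for all nonempty compact $M$ at once,
$$
d_H(E,M)\le\widehat\eta+d_H(\widehat E,M)\le d_H(E,M)+(1+o(1))r_N.\tag{3}
$$
In Regimes III–V the bounds are uniform over $\mathcal P$.

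*Detailed proof.* Appendix B.

The composition with a verifier in (i) is Choi's. The center and the radius are new.

### 5.3 Limits of support certification

The lower bound assumes that the uniform law on a segment of length $2R$ satisfies (2) with room to spare:
$$
s\ge1,\qquad c_0t_0^s\max\{1,2R/t_0\}<1.\tag{4}
$$

**Theorem 3 (Matching lower bound).** Assume (4), and fix a regime and $\gamma\in(0,1)$. There are laws $\mu_0=\mu_{0,N}\in\mathcal P_R$ such that every certificate valid on $\mathcal P_R$, even one that knows $\sigma$ and $R$, satisfies
$$
\mathbb P_{\mu_0}\big\{\widetilde\eta+d_H(\widetilde E,E_{\mu_0})<(1-\gamma)r_N\big\}\le\delta+o(1).\tag{5}
$$
In particular, $\mathbb P_{\mu_0}\{\widetilde\eta<(1-\gamma)r_N/2\}\le2\delta+o(1)$.

*Detailed proof.* Appendix C.

Taking $\widetilde E$ to be the fixed set $E_{\mu_0}$ shows that the excess $r_N$ in (3) is also optimal. Theorems 2 and 3 together give the following.

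**Corollary 4 (Exact minimax radius).** Under (4) and for $0<\delta<1/2$, we have $\eta_N^*\sim r_N/2$ in every regime. In particular,
$$
\eta_N^*\sim\frac{sR}2\,\frac{(\log\log N)^2}{\log N}\quad(k\text{ and }\sigma>0\text{ fixed}),\qquad
\eta_N^*\sim\frac12\Big(\frac{\bar\theta\log N}{c_0N}\Big)^{1/s}\quad(\sigma=0).
$$

The ratio of $r_N/2$ to (1) tends to zero in Regimes I–III. In Regime IV it tends to $V^{-1}(\beta)/(2\sqrt2)\le\sqrt\beta/2$. In Regime V it is at most $1/2$ and bounded away from zero. Thus (1) has the optimal order only in Regimes IV and V, and never has the optimal constant.

## 6. Discussion and limitations

**Computation.** Algorithm 1 optimizes over an infinite-dimensional set. It has no counterpart of Choi's rational-arithmetic implementation. The constants $b(\lambda)$ and $V^{-1}(\beta)$ are characterized variationally, and we give no closed forms for them. The $o(1)$ terms may decay slowly.

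**Assumptions.** The ambient dimension is fixed, the noise is Gaussian, and the mass constants are supplied externally. No optimality is claimed when (4) fails.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been independently reviewed.

## Appendix A. Proof of Proposition 1 and analytic tools

**Attribution and proof convention.** We use standard facts on subharmonic functions from Ransford (1995, Chapters 2–3):

- the maximum principle, in which the point at infinity may be ignored for functions bounded above on domains with nonpolar boundary;
- Poisson modification;
- subharmonicity of the upper regularization of a supremum or limsup that is locally uniformly bounded above;
- Hartogs' lemma, by which a continuous majorant of such a limsup majorizes the sequence locally uniformly up to $o(1)$.

Constants $c,C$ may depend on fixed parameters, but never on $N$, the law or the data. Asymptotic estimates are asserted for large $N$.

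### A.1 Two lemmas

Suppose each point of $K$ is an endpoint of a segment of length $l>0$ contained in $K$. If $u$ is subharmonic, $u\le0$ on $K$ and $u\le2\Phi_K$, then
$$
u(w)\le C_l\sqrt{\operatorname{dist}(w,K)}\qquad\text{when }\operatorname{dist}(w,K)<l.\tag{A1}
$$
To see this, take the disc of radius $l$ about a nearest point $a\in K$, slit along the segment. A square root maps it to a half-disc, so its circle has harmonic measure $O(\sqrt{|w-a|/l})$ at $w$.

Write $u^\epsilon(w)=\sup_{|w'-w|\le\epsilon}u(w')$. For admissible $u$ and small $\epsilon$, it follows that
$$
u^\epsilon\le(1+2\epsilon)\Phi_K\ \text{ on }\mathbb C,\qquad u^\epsilon\le C\sqrt\epsilon\ \text{ within distance }\epsilon\text{ of }K.\tag{A2}
$$

**Lemma 5 (Limits).** Let closed sets $K^{(N)}$ satisfy the segment condition with a common $l$, and let $\operatorname{dist}(\cdot,K^{(N)})\to\operatorname{dist}(\cdot,K)$ locally uniformly. Suppose $u_N$ is subharmonic, $u_N\le0$ on $K^{(N)}$ and $u_N\le(1+o(1))\Phi_{K^{(N)}}$. Then $\limsup u_N\le U_K$.

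*Proof.* The upper regularization of $\limsup u_N$ is subharmonic (or identically $-\infty$) and at most $\Phi_K$. By (A1) it is nonpositive on $K$. ∎

**Lemma 6 (Holomorphic correction).** Fix a locally bounded subharmonic function $u$ and $\epsilon>0$. Let $F$ be smooth, supported in a fixed compact set, with $|F|\le CN^u$. Then there is a smooth $\varpi$ with $\bar\partial\varpi=F$ and
$$
|\varpi(w)|\le C'(1+|w|)^2N^{u^\epsilon(w)}.
$$

*Proof.* For subharmonic $\varphi$, Hörmander (1990, Theorem 4.4.2) provides a solution with
$$
\int|\varpi|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int|F|^2e^{-\varphi}.
$$
With $\varphi=2Lu$ the right side is bounded. On the disc $D$ of radius $\epsilon$ about $w$, the Cauchy–Pompeiu formula gives $|\varpi(w)|\le C_\epsilon(\|\varpi\|_{L^2(D)}+\sup_D|F|)$. ∎

### A.2 Proof of Proposition 1

Write $w=x+iv$.

**Step 1: bounds on $V$.** The function $\frac12\operatorname{Re}(\rho^2-w^2)$ is admissible for $K_\rho$ when $2|x|(\rho-|x|)\le1$ for all $x$, that is, when $\rho\le\sqrt2$. For any admissible $u$, the function $u+\frac12\operatorname{Re}w^2$ is bounded above in the strip $|x|\le\rho/2$ and is at most $\frac12+\rho^2/4$ on its edges. This proves the first pair of bounds, and $V(\sqrt2)=1$.

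Let $\Psi=\operatorname{Re}\sqrt{\rho^2-w^2}\ge0$. It is continuous, zero on $K_\rho$, and positive and harmonic elsewhere, hence subharmonic. Since $2\Psi^2=|\rho^2-w^2|+\rho^2-x^2+v^2$ and $|\rho-w||\rho+w|\ge|\rho^2-x^2|+v^2$,
$$
v^2\le\operatorname{dist}(w,K_\rho)^2\le\Psi^2\le\rho^2+v^2.\tag{A3}
$$
Let $\rho<1$. Then $\sqrt{1-\rho^2}\,\Psi\le\frac12(1+v^2)$, so this function is admissible. Also, every admissible $u$ is at most $1$ on $\{0<\Psi<1\}$ and at most $\Psi$ on its boundary. Hence $u(0)\le\Psi(0)=\rho$.

**Step 2: monotonicity and continuity.** Let $u$ be admissible for $K_\rho$. Take $\rho'=\alpha\rho$ with $\alpha>1$, and put $\epsilon=(1-\alpha^{-2})/2$ and $d=(\rho'-|x|)_+$. For $0<\kappa\le\epsilon$,
$$
u(w/\alpha)+\kappa\operatorname{Re}(\rho'^2-w^2)\le\Phi_{K_{\rho'}}(w)-\epsilon d^2+2\kappa\rho'd\le\big(1+2\kappa^2\rho'^2/\epsilon\big)\Phi_{K_{\rho'}}(w).
$$
The left side is nonpositive on $K_{\rho'}$. Thus $V(\rho')\ge(V(\rho)+\kappa\rho'^2)/(1+2\kappa^2\rho'^2/\epsilon)$, which exceeds $V(\rho)$ for small $\kappa$.

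For $\alpha<1$, the function $\alpha^2u(w/\alpha)$ is admissible for $K_{\alpha\rho}$. So $\alpha^2V(\rho)\le V(\alpha\rho)\le V(\rho)$, and $V$ is continuous.

**Step 3: the slope $b(\lambda)$.** Let $K=[-\lambda,\lambda]$ and $U=U_K$. By (A1) the regularization of $U$ is admissible, so $U$ itself is admissible. Since $|v|$ is admissible, $U\ge|v|$. Near $K$ we have $U<1/2$, so Poisson modification on discs disjoint from $K$ preserves admissibility there. Hence $U$ is harmonic and positive at points near $K$ and outside it.

Schwarz reflection and Hopf's lemma now give, uniformly in $\vartheta$ as $t\downarrow0$,
$$
U(\lambda\cos(\vartheta+it))=\alpha(\vartheta)\sinh t\,\big(1+O(t^2)\big),
$$
with $\alpha$ continuous, even and positive. At this point $|v|=\lambda|\sin\vartheta|\sinh t$. Therefore $b=b(\lambda)=\min_\vartheta\alpha(\vartheta)/(\lambda|\sin\vartheta|)\in[1,\infty)$, and the minimum is attained at some $x_*\in(-\lambda,\lambda)$. For every $\gamma\in(0,1)$ we also obtain
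$$
U\le(1+\gamma)b|v|\ \text{ near }x_*,\qquad U>(1-\gamma)b|v|\ \text{ near }K\text{ and outside }K.\tag{A4}
$$
∎

## Appendix B. Proof of Theorem 2

### B.1 Finite-sample validity

The true pair fails each check with probability at most $\delta_0$.

For (C1), $S$ has the law of $k\tau^2\chi^2_{n_0}$, and Chebyshev's inequality applies.

For (C2), we use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class with shatter coefficient $\mathbb S$ and empirical law $P_N$, they state that with probability at least $1-\delta_0$,
$$
|P(A)-P_N(A)|\le2\sqrt{\max\{P(A),P_N(A)\}\,\frac{\log\mathbb S(2N)+\log(8/\delta_0)}N}\quad\text{for all }A.
$$
Boxes have $\mathbb S(2N)\le(2N+1)^{2q}$, and (C2) follows.

For (C3), suppose a box with $n>2q$ means violates the check. Then so does the bounding box $A'$ of those means, which is determined by $2q$ of them. Given these $2q$ means, the probability that $n-2q$ others fall in $A'$ is at most $(NP_{\mu,\tau}(A'))^{n-2q}<\delta_0N^{-2q-1}$. Sum over at most $N^{2q}$ index sets and $N$ values of $n$.

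For (C4), only the smallest qualifying ball at each $x$ matters. Its failure probability is at most $\delta_0\pi_x/\Pi$.

On $\mathcal E$, the bound $d_H(E,\widehat E)\le\widehat\eta$ holds by definition. The triangle inequality gives the rest of (i), and it derives (3) from the bound on $\widehat\eta$.

### B.2 Anchors and transfer

From now on we work on $\mathcal E$. The letters $\nu,\nu'$ denote retained laws, $\tau_\nu$ is a noise level retained with $\nu$, and $P_\nu=P_{\nu,\tau}$. For $z\in\mathbb C^q$ write $z^2=\sum_j z_j^2$. From $|z^2|\le|z|^2$ we get
$$
|\operatorname{Re}\sqrt{z^2}|\le|\operatorname{Re}z|,\qquad|\operatorname{Im}\sqrt{z^2}|\le|\operatorname{Im}z|.\tag{B1}
$$

By (C1), $\tau_\nu=\tau(1+O(N^{-1/2}))$. The two Gaussian kernels, and hence $P_{\nu,\tau_\nu}$ and $P_\nu$, are then at Hellinger distance $O(N^{-1/2})$. With (C2), every box satisfies
$$
\big|\sqrt{P_\nu(A)}-\sqrt{P_{\nu'}(A)}\big|\le\xi:=C\sqrt{L/N}.\tag{B2}
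$$
A separating half-space gives, for every box and $\tau'>0$,
$$
P_{\nu,\tau'}(A)\le\int e^{-\operatorname{dist}(x,A)^2/(2\tau'^2)}\,d\nu(x).\tag{B3}
$$

Call a point an *$e$-anchor* if it lies within $e$ of every retained support. Suppose each point of each retained support lies within $r$ of an $e$-anchor. Then the closed $r/2$-neighborhood $M$ of the set of $e$-anchors has $\widehat\epsilon(M)\le r/2+e$. Since $e^{-N}=o(r_N)$, part (ii) reduces to the following claim.

> **Claim.** For every fixed $\epsilon>0$, each $x_0\in E_\nu$ lies within $(1+\epsilon)r_N$ of an $\epsilon r_N$-anchor.

A *multiplier at scale $r$* is an entire $\psi$ on $\mathbb C^q$ with $|\psi(x+iv)|\le e^{C|v|/r}$, for some $C$ independent of $N$. The constant $1$ is an example.

**Lemma 7 (Localization).** Fix $\epsilon>0$. Let $f\ge0$ be continuous with $m=\int f\,d\nu>0$, and suppose $B(x_0,r)$ contributes at least half of $m$. Suppose that
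$$
\int f\psi\,d(\nu-\nu')=o(m)\tag{B4}
$$
uniformly in $\nu'$ and in multipliers at scale $r$, for each fixed $C$. Then $B(x_0,r)$ contains an $\epsilon r$-anchor.

*Proof.* With $\operatorname{sinc}t=\sin t/t$ and a large constant $\Lambda$, put
$$
\psi_z(x)=\prod_{j=1}^q\operatorname{sinc}^{2q}\big(\Lambda(x_j-z_j)/r\big).
$$
This is a nonnegative multiplier. It is at least $1/2$ on $B(z,cr/\Lambda)$ and at most $(\sqrt q/(\Lambda\epsilon))^{2q}$ outside $B(z,\epsilon r)$.

Covering $B(x_0,r)$ by $O(\Lambda^q)$ small balls gives $z\in B(x_0,r)$ with $\int f\psi_z\,d\nu\ge c\Lambda^{-q}m$, where $c$ depends only on $q$. If some $E_{\nu'}$ missed $B(z,\epsilon r)$, then (B4) with $\psi=1$ would give $\int f\psi_z\,d\nu'\le2(\sqrt q/(\Lambda\epsilon))^{2q}m$. For large $\Lambda$ this contradicts (B4) with $\psi=\psi_z$. ∎

**Lemma 8 (Transfer).** Use units in which $\tau=1$, and fix $\gamma\in(0,1)$. Let $Q$ range over the unit lattice cubes.

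(a) Let $D\subset\mathbb R^q$ be nonempty and closed, and put $d_Q=\operatorname{dist}(Q,D)$. Suppose that $\sqrt{P_\nu(Q)}+\sqrt{P_{\nu'}(Q)}\le N^{\gamma/4}e^{-d_Q^2/4}$ for all $Q$. If $f$ is entire and
$$
|f(x+iv)|\le\exp\Big\{\frac{1-\gamma}2\big(L+\operatorname{dist}(x,D)^2+|v|^2\big)-|x|\Big\},
$$
then $|\int f\,d(\nu-\nu')|\le N^{-\gamma/5}$.

(b) If $f(x)=e^{-(1-\gamma)|x-y_0|^2/2}$ and $m=\int f\,d\nu\ge N^{-1+c}$, then (B4) holds at every scale $r\ge1$.

*Proof.* **Step 1: inversion.** Let $f$ be entire with $|f(x+iv)|\le F(x)e^{(1-\gamma/2)|v|^2/2}$, where $F(x)=O(e^{(1-\gamma/2)|x|^2/2})$. Define
$$
g(y)=(2\pi)^{-q/2}\int_{\mathbb R^q}f(x+iv)\,e^{(x+iv-y)^2/2}\,dv .
$$
By Cauchy's theorem this does not depend on $x\in\mathbb R^q$. Let $G,G'$ be independent standard Gaussian vectors. The choice $x=y$ and the mean value property give $\mathbb Eg(z+G)=\mathbb Ef(z+G+iG')=f(z)$, with absolute convergence. Thus $\int f\,d\nu=\int g\,dP_\nu$.

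Differentiating under the integral bounds the derivatives of $g$ of order at most $q$ by $C\bar g$, where
$$
\bar g(y)=\inf_x\,(1+|x-y|)^qF(x)e^{|x-y|^2/2}.
$$
Apply the fundamental theorem of calculus in each coordinate, starting from the lower corner of $Q$. This writes $g\mathbf 1_Q$ as a signed mixture of indicators of boxes in $Q$, with total weight at most $C\sup_Q\bar g$. So (B2) gives
$$
\Big|\int f\,d(\nu-\nu')\Big|\le C\xi\sum_Q\big(\sup_Q\bar g\big)\Big(\sqrt{P_\nu(Q)}+\sqrt{P_{\nu'}(Q)}\Big).\tag{B5}
$$

**Step 2: part (a).** Let $y\in Q$ and $d=\operatorname{dist}(y,D)\le d_Q+\sqrt q$. Take $x$ halfway between $y$ and a nearest point of $D$. Then
$$
\bar g(y)\le N^{(1-\gamma)/2}(1+d)^qe^{(2-\gamma)d^2/8+d/2-|y|}\le CN^{(1-\gamma)/2}e^{d_Q^2/4-|y|}.
$$
Hence (B5) is at most $C\sqrt L\,N^{-\gamma/4}$.

**Step 3: part (b).** Translate so that $y_0=0$. Apply Step 1 to $f\psi$, with $F(x)=Ce^{-(1-\gamma)|x|^2/2}$ and $x=y/\gamma$. This gives
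$$
\bar g(y)\le C(1+|y|)^qg_0(y),\qquad g_0(y)=e^{-(1-\gamma)|y|^2/(2\gamma)},\qquad\int g_0\,dP_\nu=\gamma^{q/2}m.
$$
Cubes farther than $L^{2/3}$ from the origin contribute $o(1/N)$ to (B5). Each of the remaining $N^{o(1)}$ cubes has $\sup_Q\bar g\le N^{o(1)}\inf_Qg_0$ and $(\inf_Qg_0)\sqrt{P_\nu(Q)}\le\sqrt m$. By (B2), these cubes contribute at most $N^{o(1)}\xi(\sqrt m+\xi)=o(m)$. ∎

### B.3 Regimes I–III

Fix a small $\gamma>0$ and $x_0\in E_\nu$.

**Step 1: a sufficient Fourier bound.** Suppose $T\to\infty$. Suppose a continuous window $0\le\Omega\le1$ satisfies $\Omega\ge1/2$ on $B(x_0,1/T)$ and, for every fixed $j$,
$$
\sup_{\nu'}\ \sup_{|\omega|\le(1-2\gamma)T}\Big|\int e^{i\omega\cdot x}\,\Omega(x)\,d(\nu-\nu')(x)\Big|=O(T^{-j}).\tag{B6}
$$
Put $T'=(1-3\gamma)T$, $r=(1+\gamma)s\log T/T'$ and
$$
f_0(z)=\operatorname{sinc}^{2q}\Big(\frac{T'}{2q}\sqrt{(z-x_0)^2-r^2}\Big).
$$
This function is entire, nonnegative on $\mathbb R^q$, and at most $1$ at real points outside $B(x_0,r)$. Applying (B1) to $(z-x_0,ir)$ gives $|f_0(x+iv)|\le e^{T'(|v|+r)}$. Together with the decay $(T'|x-x_0|)^{-2q}$, this gives $\|f_0\|_{L^1}\le Cr^qe^{T'r}\le T^C$.

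Let $\psi$ be a multiplier at scale $r$. By the Paley–Wiener theorem, $f_0\psi$ has spectrum in $|\omega|\le T'+C/r\le(1-2\gamma)T$. Fourier inversion and (B6) give $\int f_0\Omega\psi\,d(\nu-\nu')=o(1)$.

On $B(x_0,1/T)$ we have $f_0=(\sinh y/y)^{2q}$ with $T'r-1\le2qy\le T'r$. So $f_0\ge T^{(1+\gamma)s-o(1)}$ there, and (2) gives
$$
\int f_0\Omega\,d\nu\ge T^{\gamma s-o(1)}\to\infty .
$$
The complement of $B(x_0,r)$ contributes at most $1$. Lemma 7 therefore applies to $f=f_0\Omega$. Since $\gamma$ is arbitrary, (B6) implies the Claim.

**Step 2: Regime III.** Use units with $\tau=1$ and take $x_0=0$. The frequencies now satisfy $|\omega|\le(1-2\gamma)\sqrt L$. For $\Omega(z)=e^{-\gamma z^2/8}$ and $z=x+iv$,
$$
|e^{i\omega\cdot z}\Omega(z)|\le\exp\Big\{\frac{1-2\gamma}2(L+|v|^2)+\frac\gamma8(|v|^2-|x|^2)\Big\}.
$$
Lemma 8(a) with $D=\mathbb R^q$ bounds the left side of (B6) by $N^{-\gamma/5}$. This suffices because $T=N^{o(1)}$.

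The same argument works in Regimes I and II with the bandwidth $L/\ell_N$, which tends to infinity and is $N^{o(1)}$. It shows that every retained support lies within $o(1)$ of $E$. In those regimes, after a translation, all retained supports therefore lie in $D=B(0,R')$ with $R'=R+o(1)$.

**Step 3: reduction to one variable in Regimes I and II.** Take $\Omega=1$, $\lambda_N=R'/\ell_N$ and $I=[-\lambda_N,\lambda_N]$. Write $\omega=|\omega|\mathbf n$ with $|\mathbf n|=1$, and put $e_\omega(w)=e^{i|\omega|\ell_Nw}$. It suffices to find an entire $H$ with
$$
\sup_I|H-e_\omega|=O(e^{-cT}),\qquad|H|\le N^{(1-\gamma/2)\Phi_I}\ \text{ on }\mathbb C.\tag{B7}
$$
Indeed, $f(z)=H(\mathbf n\cdot z/\ell_N)$ approximates $e^{i\omega\cdot z}$ on $D$. In units with $\tau=1$,
$$
2L\,\Phi_I(\mathbf n\cdot z/\ell_N)\le L+\operatorname{dist}(x,D)^2+|v|^2,\qquad|x|\le\operatorname{dist}(x,D)+O(\sqrt L).
$$
The hypothesis on cubes follows from (B3). So Lemma 8(a) applies with $\gamma/4$ in place of $\gamma$, and (B6) follows.

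**Step 4: Regime I.** Let $n=\lceil(1-\gamma)TR\rceil$, so that $|\omega|R'\le(1-\gamma/2)n$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), a holomorphic function bounded by $M_0$ inside the Bernstein ellipse of parameter $e^t$ about $I$ has a degree-$n$ approximant with error at most $2M_0e^{-nt}/(e^t-1)$ on $I$. For $e_\omega$ we may take $M_0=e^{|\omega|R'\sinh t}$. A small fixed $t$ then gives a polynomial $H$ with error $O(e^{-cn})$.

Since $|H|\le2$ on $I$, Bernstein's growth inequality gives, with $d=\operatorname{dist}(w,I)$,
$$
|H(w)|\le2(1+2|w|/\lambda_N)^n\le2\big(3(1+d)/\lambda_N\big)^n.
$$
Here $n\log(3/\lambda_N)=(1-\gamma+o(1))L/2$ and $n=o(L)$. This proves (B7).

**Step 5: Regime II.** Let $K=[-\lambda,\lambda]$ and $U=U_K$. We have $|e_\omega(w)|\le N^{(1-2\gamma)b(\lambda)|\operatorname{Im}w|}$. Choose a smooth cutoff $\chi$ that equals $1$ near $K$ and is supported in the neighborhood of $K$ from (A4). The strict inequality in (A4) gives
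$$
|\chi e_\omega|\le N^{(1-\gamma)U},\qquad|e_\omega\bar\partial\chi|\le CN^{(1-\gamma)U-c}.
$$
Apply Lemma 6 with $u=(1-\gamma)U-c$ and $F=e_\omega\bar\partial\chi$. Then $H=\chi e_\omega-\varpi$ is entire. For small $\epsilon$, (A2) gives $|H-e_\omega|\le CN^{-c/2}$ on a fixed neighborhood of $K$, which contains $I$. It also gives
$$
|H(w)|\le C(1+|w|)^2N^{(1-\gamma)(1+2\epsilon)\Phi_K(w)}.
$$
Since $K$ is compact, $\Phi_K=(1+o(1))\Phi_I$ and $T\asymp L$, this proves (B7).

### B.4 Regime IV

Fix $\rho\in(V^{-1}(\beta),\sqrt2)$ and write $\Phi=\Phi_{K_\rho}$. We find an anchor within $r=\rho\ell_N$ of $x_0$, which proves the Claim.

**Step 1: an entire function of one variable.** Choose an admissible $u$ and $\gamma\in(0,1/3)$ with $\beta_1:=(1-3\gamma)u(0)>\beta$. Put $\kappa=(\beta_1-\beta)/(3+3s)$. Let $u_1$ be a radial mollification of $(1-3\gamma)u$ at a small scale $\epsilon$. It is smooth and subharmonic, with $u_1(0)\ge\beta_1$. By (A2) and upper semicontinuity,
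$$
u_1^\epsilon\le(1-2\gamma)\Phi\ \text{ on }\mathbb C,\qquad u_1^\epsilon\le\kappa\ \text{ on }K_\rho,\qquad u_1^\epsilon\le\beta_1+\kappa\ \text{ near }0.
$$

Let $\chi$ be a cutoff equal to $1$ near $0$ and supported where $u_1>\beta_1-\kappa$. Apply Lemma 6 to $u_1/4$ and $F=N^{(\beta_1-\kappa)/4}w^{-1}\bar\partial\chi$. Then $H_0=N^{(\beta_1-\kappa)/4}\chi-w\varpi$ is entire. Set
$$
H(w)=H_0(w)H_0(-w)\,\overline{H_0(\bar w)H_0(-\bar w)} .
$$
This function is even, entire and nonnegative on $\mathbb R$, with $H(0)=N^{\beta_1-\kappa}$. It satisfies
$$
|H(w)|\le(1+|\operatorname{Re}w|)^{12}N^{(1-\gamma)\Phi(w)}\ \text{ on }\mathbb C,\qquad H(w)\le C(1+|w|)^{12}N^\kappa\ \text{ on }K_\rho.\tag{B8}
$$
Also $|H|\le CN^{\beta_1+\kappa}$ on a fixed disc about $0$. Cauchy's estimate then gives $H\ge\frac12N^{\beta_1-\kappa}$ on $[-N^{-3\kappa},N^{-3\kappa}]$.

**Step 2: radial extension.** Use units with $\tau=1$ and take $x_0=0$, so that $r=\rho\sqrt L$. Put $D=\{|x|\ge r\}$ and
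$$
f(z)=H\big(\sqrt{z^2/L}\big)\,e^{-\gamma z^2/8}.
$$
This is entire because $H$ is even. By (B8), $H(w)N^{(1-\gamma)w^2/2}$ is bounded on vertical strips. For $z=x+iv$, apply the maximum principle to it on the strip $|\operatorname{Re}w|\le|x|/\sqrt L$, which contains $\sqrt{z^2/L}$ by (B1). Since $\operatorname{Re}z^2=|x|^2-|v|^2$, we obtain
$$
\big|H\big(\sqrt{z^2/L}\big)\big|\le(1+|x|)^{12}\exp\Big\{\frac{1-\gamma}2\big(L+(r-|x|)_+^2+|v|^2\big)\Big\}.
$$
So for each multiplier $\psi$ at scale $r$, the product $f\psi$ satisfies the growth condition of Lemma 8(a) with $\gamma/2$ in place of $\gamma$.

Moreover $f\le CN^\kappa$ on $D$. In the present units, (2) gives $\nu(B(0,N^{-3\kappa}))\ge N^{-\beta-3s\kappa-o(1)}$. Hence $\int f\,d\nu\ge N^{2\kappa-o(1)}$.

**Step 3: a dichotomy.** Every cube has $d_Q\le r$, so $e^{-d_Q^2/2}\ge1/N$.

Suppose first that $P_\nu(Q)\le N^{\gamma/8}e^{-d_Q^2/2}$ for all $Q$. By (B2), the cube hypothesis of Lemma 8(a) holds with $\gamma/2$ for every $\nu'$. Lemma 7 then applies to $f$.

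Otherwise, choose a violating cube $Q$ and a point $y_0\in Q$. Put $f_1(x)=e^{-(1-\gamma/16)|x-y_0|^2/2}$. By (B3),
$$
m_1:=\int f_1\,d\nu\ge cP_\nu(Q)\ge cN^{\gamma/8}e^{-d_Q^2/2}\ge cN^{-1+\gamma/8}.
$$
On $D$ we have $f_1\le N^{\gamma/16}e^{-d_Q^2/2}=o(m_1)$. Lemmas 8(b) and 7 apply to $f_1$.

In both cases $B(x_0,r)$ contains an $\epsilon' r$-anchor, for any fixed $\epsilon'>0$.

### B.5 Regime V

Put $W=h_N+a_N$. Then $W^s=N^{-1+o(1)}$ and $r_N\asymp W$, and retained pairs have $W'\sim W$ in (C4). Fix a small $\epsilon>0$.

**Step 1: a cluster of means.** By (2) and a packing argument, $E_\nu$ is covered by $O(W^{-s})$ balls of radius $W$. It is also covered by $O(1)$ balls of radius $2t_0$, hence by $O(W^{-q})$ balls of radius $W$. Thus $|\mathcal G|\le N^{\bar\theta+o(1)}$. Since also $\sum_x\nu(B(x,5W'))\le CL^q$, we have $\Pi\le N^{o(1)}$.

Let $x\in\mathcal G$ be nearest to $x_0$, so that $|x-x_0|=o(W)$. Write $\pi_x=N^{-\theta}$ with $0\le\theta\le\bar\theta$, and put
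$$
\varrho=(\theta+\epsilon)^{1/s}h_N+\epsilon W\le2W .
$$
Because $\tau_\nu=o(W)$, condition (2) gives $p:=P_{\nu,\tau_\nu}(B(x,\varrho))\ge(\theta+\epsilon-o(1))L/N$. Chernoff's bound with parameter $L^{1/4}$ yields
$$
\mathbb P\{\operatorname{Bin}(N,p)<\sqrt L\}\le\exp\{L^{3/4}-Np(1-e^{-L^{1/4}})\}\le N^{-\theta-\epsilon+o(1)}.
$$
By (C4), $B(x,\varrho)$ contains at least $\sqrt L$ means. Some cube $A$ of diameter $W/\log L$ contains at least $\sqrt L/(C\log L)^q$ of them, and this number tends to infinity. Let $y_0$ be one of these means. By (C3), every retained pair has $P_{\nu',\tau_{\nu'}}(A)\ge N^{-1-o(1)}$.

**Step 2: an anchor near the cluster.** If $y_0$ is an $\epsilon W$-anchor, we are done. Otherwise some $E_{\nu'}$ misses $B(y_0,\epsilon W)$. This forces $\tau>0$, and we use units with $\tau=1$, so that $W\ge\sqrt{2L}$.

Put $f(z)=e^{-(1-2\epsilon)|z-y_0|^2/2}$. On $E_{\nu'}$ we have $\operatorname{dist}(z,A)^2/\tau_{\nu'}^2\ge(1-\epsilon)|z-y_0|^2$. So (B3) gives
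$$
N^{-1-o(1)}\le P_{\nu',\tau_{\nu'}}(A)\le N^{-\epsilon^3}\int f\,d\nu'.
$$
Lemma 8(b), with the roles of $\nu$ and $\nu'$ exchanged, now gives $\int f\,d\nu\ge N^{-1+\epsilon^3/2}$.

Let $r=\sqrt{(1-\theta)/(1-2\epsilon)}\,a_N+\epsilon W$. Outside $B(y_0,r)$ we have $f\le N^{\theta-1}$. Outside $B(y_0,2a_N)$ we have $f\le1/N$. Also $\nu(B(y_0,2a_N))\le\pi_x=N^{-\theta}$. The complement of $B(y_0,r)$ therefore contributes at most $2/N$ to $\int f\,d\nu$.

Lemmas 8(b) and 7 give an $\epsilon r$-anchor within $\varrho+r+o(W)$ of $x_0$. As $\epsilon\downarrow0$, the quantity $(\varrho+r-\theta^{1/s}h_N-\sqrt{1-\theta}\,a_N)/W$ tends to zero uniformly in $\theta$. This proves the Claim and completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

The within-group residuals are independent of the means, and their law does not involve $\mu$. It therefore suffices to find $\mu_0,\mu_1,\dots,\mu_J\in\mathcal P_R$ with two properties:

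- $d_H(E_{\mu_0},E_{\mu_j})\ge(1-\gamma)r_N$ for every $j\ge1$;
- $P_{\mu_0}^{\otimes N}$ and $J^{-1}\sum_{j\ge1}P_{\mu_j}^{\otimes N}$ are at total variation distance $o(1)$.

Indeed, on the event in (5) the certificate is false for every $\mu_j$ with $j\ge1$. That event thus has probability at most $\delta$ under the mixture. The last assertion of the theorem follows by adding the probability that the certificate is false for $\mu_0$.

### C.1 Regimes I–IV: an atom concealed in a gap

We take $J=1$ and laws on a coordinate axis. The other coordinates are then uninformative, so we may assume $q=1$.

Let $r=(1-\gamma)r_N$. In Regimes I and II put $I=[-R,R]$. In Regimes III and IV let $I$ be the centered interval of half-length $\min\{R,\tau L\}$. Take $x_0=0$, except that $x_0=\ell_Nx_*$ in Regime II. Set
$$
K=I\setminus(x_0-r,x_0+r).
$$
In all cases $r=o(|I|)$, $|I|\le CL\tau$, and both components of $K$ have length at least $c|I|$. Let $\nu_K$ be uniform on $K$, let $\phi$ be the $N(0,\tau^2)$ density, and put $p=\nu_K*\phi$.

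**Step 1: duality.** Let $\Gamma$ be the supremum of $f(x_0)$ over $f=g*\phi$ with $g$ real and
$$
\sup_K|f|+N^{-1/2}\|g\|_{L^2(p)}\le1.\tag{6}
$$
Steps 3 and 4 will show that $r^s\Gamma\to0$.

The Hahn–Banach theorem in $C(K)\oplus L^2(p)$ gives a signed measure $\varsigma$ on $K$ and a function $g_*$ with
$$
\|\varsigma\|\le\Gamma,\qquad\|g_*\|_{L^2(p)}\le\Gamma N^{-1/2},\qquad(\delta_{x_0}-\varsigma)*\phi=g_*p .
$$
Let $\alpha=2c_0(2r/\kappa)^s$, with the constant $\kappa$ chosen in Step 2. Define probability laws
$$
\mu_0\propto\nu_K+\alpha\varsigma_+,\qquad\mu_1\propto\nu_K+\alpha\varsigma_-+\alpha\delta_{x_0}.
$$
Their supports $K$ and $K\cup\{x_0\}$ are at distance $r$, and both normalizing constants tend to $1$.

Before normalization, the two observation densities are at least $p$ and differ by $\alpha g_*p$. Their square roots are thus at $L^2$ distance at most $\alpha\Gamma N^{-1/2}=o(N^{-1/2})$. Normalization at most doubles this distance. The $N$-fold products are therefore at total variation distance $o(1)$.

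**Step 2: the mass condition.** By (4) there is $\kappa>0$ with $c_0t^s\le(1-3\kappa)\min\{1,t/|I|\}$ for all $t\le t_0$. For $x\in I$ and $t\ge2r/\kappa$,
$$
\nu_K(B(x,t))\ge\frac{\min\{t,|I|\}-2r}{|I|}\ge(1-\kappa)\min\{1,t/|I|\}.
$$
For smaller $t$, a ball centered in $K$ has $\nu_K$-mass at least $t/|I|$, and a ball centered at $x_0$ contains the atom of weight $\alpha\ge2c_0t^s$. Hence $\mu_0,\mu_1\in\mathcal P_R$.

**Step 3: growth in the complex plane.** Let $f$ satisfy (6) and let $z\in\mathbb C$. The part of $K$ within $\tau$ of a nearest point to $z$ has $\nu_K$-mass at least $c/L$. For real $a$,
$$
\int\frac{|\phi(y-z)|^2}{\phi(y-a)}\,dy=e^{|z-a|^2/\tau^2}.
$$
Bound $p$ below by the contribution of that part of $K$. The Cauchy–Schwarz and Jensen inequalities then give
$$
|f(z)|^2\le N\int\frac{|\phi(y-z)|^2}{p(y)}\,dy\le CNL\exp\big\{(1+\operatorname{dist}(z,K)/\tau)^2\big\}.
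$$
So $f$ is entire and $\Gamma<\infty$. For each $N$ choose such an $f$ with $f(x_0)\ge\Gamma/2$. The function $u_N(w)=L^{-1}\log|f(\ell_Nw)|$ is subharmonic, and
$$
u_N\le0\ \text{ on }K/\ell_N,\qquad u_N\le(1+o(1))\Phi_{K/\ell_N}\ \text{ on }\mathbb C.\tag{7}
$$

**Step 4: the bound on $\Gamma$.** In Regime IV, Lemma 5 applies with limit set $K_\rho$, where $\rho=(1-\gamma)V^{-1}(\beta)$. It gives $\Gamma\le N^{V(\rho)+o(1)}$. Since $V(\rho)<\beta$ and $r^s=N^{-\beta+o(1)}$, we get $r^s\Gamma\to0$.

In Regimes I–III we have $r^s=T^{-s+o(1)}$. It thus suffices to prove
$$
\log|f(x_0)|\le(1+\gamma)Tr=(1-\gamma^2)s\log T.\tag{8}
$$

*Regime I.* Let $\mathfrak g$ be the Green function of $\mathbb C\setminus K$ with pole at infinity. Then $\mathfrak g(z)\ge\log(|z|/R)$. The substitution $z\mapsto z^2$ maps $K$ to a single interval and gives $\mathfrak g(0)=\frac12\log\frac{R+r}{R-r}\sim r/R$.

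On the circle $|z|=\ell_N/\log(\ell_N/R)$, inequality (7) gives
$$
\log|f|\le(\tfrac12+o(1))L\le(1+o(1))TR\,\mathfrak g .
$$
On $K$ we have $\log|f|\le0=\mathfrak g$. The maximum principle proves (8).

*Regimes II and III.* The limit sets in Lemma 5 are $[-\lambda,\lambda]$ and $\mathbb R$, respectively. In Regime II put $b=b(\lambda)$. In Regime III put $b=1$ and $x_*=0$; the maximum principle in a strip gives $U_{\mathbb R}(w)\le|\operatorname{Im}w|$ for $|\operatorname{Im}w|\le1$. With (A4), Lemma 5 and Hartogs' lemma, we obtain in both regimes a fixed small $\epsilon_0>0$ such that
$$
u_N(w)\le(1+\gamma/2)\,b\,|\operatorname{Im}w|+o(1)\quad\text{uniformly on }|w-x_*|=\epsilon_0 .
$$

Put $\rho_N=r/\ell_N\to0$. Let $\zeta(w)=\sqrt{\rho_N^2-(w-x_*)^2}$, which maps the disc minus $K/\ell_N$ holomorphically into the right half-plane. By (A3), $\operatorname{Re}\zeta\ge|\operatorname{Im}w|$. On the circle, $|\zeta|>\epsilon_0/2$.

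Let $\mathfrak m$ be the harmonic measure of $\{iy:|y|\ge\epsilon_0/2\}$ in the right half-plane. It is at least $1/2$ for $|\zeta|\ge\epsilon_0/2$, and $\mathfrak m(\rho_N)=O(\rho_N)$. The maximum principle in the slit disc gives
$$
u_N\le(1+\gamma/2)\,b\operatorname{Re}\zeta+o(1)\,\mathfrak m(\zeta).
$$
At $x_*$ this reads $u_N(x_*)\le(1+\gamma/2+o(1))b\rho_N$. Since $Lb\rho_N=Tr$, inequality (8) follows.

### C.2 Regime V: a missed atom behind a concealed atom

**Step 1: construction.** Put $\gamma'=\gamma/2$ and $W=h_N+a_N$. For a sufficiently small fixed $c$, choose $\theta=\theta_N\in[c,\bar\theta-c]$ that attains at least a fraction $1-\gamma'$ of the maximum defining $r_N$. Set
$$
h=(1-\gamma')\theta^{1/s}h_N,\qquad a=(1-\gamma')\sqrt{1-\theta}\,a_N .
$$
Then $(1-\gamma)r_N\le a+h\le W$.

Take a cubic array of $J=\lceil N^{\theta/q}\rceil^q$ sites $z_j$ with spacing $4W$, and a unit vector $\mathbf n$. At each site, $\mu_0$ has three atoms $z_j$, $z_j+a\mathbf n$ and $z_j+(a+h)\mathbf n$. Their respective masses are
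$$
p_0=1/J-p_1-p_2,\qquad p_1=c_0(2W)^s,\qquad p_2=c_0h^s .
$$
Here $p_1$ and $p_2$ are $N^{-1+o(1)}$, while $p_0\sim N^{-\theta}$.

Obtain $\mu_j'$ from $\mu_0$ by moving the third atom at site $j$ to $z_j$. Obtain $\mu_j$ by also moving the second atom there. Then $d_H(E_{\mu_0},E_{\mu_j})=a+h$.

**Step 2: the mass condition.** The diameter of $E_{\mu_0}$ is $\Delta\asymp WN^{\theta/q}\to0$. We check (2) for $\mu_0$ and each $\mu_j$.

- If $t\le2W$, the ball contains an atom of mass at least $p_1\ge c_0t^s$, unless it is centered at a third atom and $t<h$. In that case $p_2\ge c_0t^s$.
- If $2W\le t\le\Delta$, the ball contains some $B(z_i,t/2)$, so its mass is at least $c(t/\Delta)^q$. The ratio $(t/\Delta)^q/t^s$ is monotone in $t$ and tends to infinity at both ends of this range.
- If $t\ge\Delta$, the ball has mass $1\ge c_0t_0^s$.

**Step 3: the third atom can be missed.** Reveal the atom label of every latent point. The one-sample likelihood ratios of $\mu_j'$ to $\mu_0$ differ from $1$ on disjoint sets. Their cross moments therefore equal $1$, and their second moments equal $1+p_2+p_2^2/p_0$. Hence
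$$
\chi^2\Big(J^{-1}\sum_j(\mu_j')^{\otimes N}\,\Big\|\,\mu_0^{\otimes N}\Big)\le J^{-1}e^{(1+o(1))Np_2}=N^{-\theta+(1-\gamma')^s\theta+o(1)}\to0 .
$$

**Step 4: the second atom is concealed.** If $\tau=0$, then $\mu_j'=\mu_j$. Otherwise let $\phi_0,\phi_1$ be the Gaussian densities with covariance $\tau^2I_q$ centered at $z_j$ and $z_j+a\mathbf n$. The densities of $P_{\mu_j'}$ and $P_{\mu_j}$ differ by $p_1(\phi_1-\phi_0)$, and both are at least $p_0\phi_0$.

Using $(\sqrt x-\sqrt y)^2\le|x-y|^{1+\gamma'}y^{-\gamma'}$, their squared Hellinger distance is at most
$$
p_1\Big(\frac{p_1}{p_0}\Big)^{\gamma'}\Big(1+e^{\gamma'(1+\gamma')a^2/(2\tau^2)}\Big)
=N^{-1-\gamma'(1-\theta)[1-(1+\gamma')(1-\gamma')^2]+o(1)}=o(1/N).
$$
So $P_{\mu_j'}^{\otimes N}$ and $P_{\mu_j}^{\otimes N}$ are at total variation distance $o(1)$, uniformly in $j$. Together with Step 3, this completes the proof. ∎

## References

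- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- V.-E. Brunel, J. M. Klusowski and D. Yang (2021). Estimation of convex supports from noisy measurements. *Bernoulli* 27.
- J. Capitao-Miniconi, É. Gassiat and L. Lehéricy (2023). Support and distribution inference from noisy data. arXiv:2304.09452.
- F. Chazal, M. Glisse, C. Labruère and B. Michel (2015). Convergence rates for persistence diagram estimation in topological data analysis. *J. Mach. Learn. Res.* 16.
- U J. Choi (2026). Manifold hypothesis: conditional certificates and consistent intrinsic dimension estimation. arXiv:2609.21311.
- A. Cuevas and A. Rodríguez-Casal (2004). On boundary estimation. *Adv. Appl. Probab.* 36.
- D. Donoho and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- D. Donoho and R. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
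- C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.
- C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40.
- I. Hirschman and D. Widder (1955). *The Convolution Transform.* Princeton University Press.
- L. Hörmander (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.
- N. Ignatiadis and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.
- Yu. Ingster (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
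- W. Qiao and Z. Yao (2026). Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270.
- T. Ransford (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
- E. Saff and V. Totik (1997). *Logarithmic Potentials with External Fields.* Springer.
- L. N. Trefethen (2013). *Approximation Theory and Approximation Practice.* SIAM.
- Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
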